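# Exact Knowledge Removal by Random Shifts of Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, He and Tao (2022) remove data from a Bayesian model by translating its posterior samples. A translation cannot change the shape of the posterior, so some knowledge of the deleted data survives. We ask whether a *random* translation, drawn without looking at the samples, can remove all of it. For regular analytic models, we show that it can. If $m$ of $N$ records are deleted in dimension $d$, with $d+m\le cN$, the shifted samples have exactly the law of the retrained posterior convolved with a data-independent noise. The total variance of this noise is $O(d(d+m)/N^2)$, and we prove a matching lower bound. We also determine which tails the shift can have: $e^{-\omega(t)}$ is attainable in general if and only if $\int_1^\infty\omega(t)t^{-2}\,dt<\infty$. In particular, Gaussian and Laplace shifts fail. For a single deletion, the shift can be drawn with exponentially small error after reading fewer than three other records on average.

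## 1 Introduction

Data protection laws let people withdraw their records, and a trained model should then behave as if those records had never been collected. Machine unlearning seeks to achieve this without training again. When the model is a collection of Markov chain Monte Carlo (MCMC) samples, the samples themselves must be edited.

Fu et al. (2022) propose to subtract one vector, the *MCMC influence function*, from every sample. Their bound on the KL divergence from the retrained posterior has two terms. The first is the error left by a locally optimal translation, and the second is $O(m^4/N^3)$. They attribute the first term to the different shapes of the two posteriors, and observe that their algorithm cannot eliminate it.

This paper asks whether that obstacle remains when the translation is random. The update is still $\theta\mapsto\theta+\Delta$, with $\Delta$ independent of $\theta$. Added noise usually hides a difference between two distributions only approximately. We show that a noise whose law is fitted to the request can cancel the difference exactly. For one deletion in fixed dimension, this noise has size $O(1/N)$, like the influence function itself.

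Our contributions are as follows. (1) We construct random shifts that achieve $0$-knowledge removal, relative to a slightly smoothed retrained posterior, for up to a constant fraction of the data. (2) We prove that the smoothing is unavoidable in general and that its optimal total variance is $\Theta(d(d+m)/N^2)$. (3) We characterize the attainable tails. (4) We give a sampler for single deletions whose expected number of data accesses is bounded independently of $N$ and $d$.

## 2 Related Works

**Unlearning in Bayesian inference.** Dividing the posterior density by the deleted likelihood is exact (Nguyen et al., 2020). Montcho et al. (2026) and Bermudez et al. (2026) characterize this operation variationally. These results concern densities and do not give an additive update of samples. Nguyen et al. (2022) instead reweight the stored samples. The closest work is Fu et al. (2022). To our knowledge, exact additive updates were previously known only for special cases such as Gaussian models.

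**Unlearning with additive noise.** Guo et al. (2020) and Sekhari et al. (2021) mask the error of a Newton step with noise. The latter use Gaussian variance of order $m^4\log(1/\delta)/(\varepsilon^2N^4)$ per coordinate, which diverges as $\varepsilon\to0$. Heinzler et al. (2026) reduce the noise by calibrating it to the retained data. Like Sekhari et al., we compare with a retrained model that also receives noise. Unlike them, we start from posterior samples and allow access to the retained data.

**Quotients of characteristic functions.** Ruzsa and Székely (1983) show that a real integrable function with positive integral becomes nonnegative after a suitable convolution. Kowalski et al. (2013) prove a related positivity lemma for polynomials. In both, the kernel depends on the function. We need one kernel for all requests, with optimal variance in every dimension. Our construction uses an infinite product in the style of Ingham (1934), and positive representations of complex weights (Weingarten, 2002).

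**Complex Laplace integrals.** Katsevich and Katsevich (2026) expand real Laplace integrals in dimensions approaching the large parameter. We need a nonvanishing result for complex integrals, which we obtain from a complexified Hamiltonian Monte Carlo step (Duane et al., 1987). Complex dynamics go back to Parisi (1983). Liu et al. (2024) derive zero-freeness from complex Markov chains for discrete models.

## 3 Preliminaries

Let $S=\{z_1,\dots,z_N\}$ be a dataset and $\theta\in\mathbb R^d$ the parameter. Write $\ell_z(\theta)=-\log p(z|\theta)$ and $\ell_0(\theta)=-\log p(\theta)$. The posterior is
$$p_S\propto e^{-U_S},\qquad U_S=\ell_0+\sum_{z\in S}\ell_z .$$
As in Fu et al. (2022), MCMC is assumed to return samples with law $p_S$. They say that an algorithm performs *$\varepsilon$-knowledge removal* if the KL divergence of its output from the retrained model is at most $\varepsilon$.

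We write $M_S(s)=\mathbb E_{p_S}e^{s\cdot\theta}$ and $\varphi_P(\xi)=\int e^{i\xi\cdot y}P(dy)$. The dot product is bilinear on $\mathbb C^d$, and $|\cdot|$ is the Hermitian norm. The open complex ball of radius $r$ about the origin is $B_r$, and $\|F\|_r=\sup_{B_r}|F|$. A law is *band-limited* if its characteristic function has compact support.

## 4 Random-Shift Unlearning

### 4.1 Exact Knowledge Removal by Shifts

**Definition 1 (exact shift scheme).** Consider a family of requests $(S,S')$ with $S'\subset S$ and $|S|=N$. A *shift scheme* assigns to each request a probability law $\nu_{S,S'}$. It is *exact* if $p_S*\nu_{S,S'}$ depends on the request only through $S-S'$.

**Remark 1.** Our scheme satisfies
$$p_S*\nu_{S,S'}=p_{S-S'}*k\tag{1}$$
for a fixed density $k$. It therefore performs $0$-knowledge removal when retraining means running MCMC on $S-S'$ and adding a draw from $k$. Our lower bounds apply to all exact schemes.

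### 4.2 Methodology

The effect of a deletion on all posterior cumulants is recorded by
$$\psi(s)=\log M_{S-S'}(s)-\log M_S(s).$$
A deterministic shift can supply only the linear term of $\psi$. For a random shift, Eq. (1) suggests
$$\varphi_\nu(\xi)=e^{\psi(i\xi)}\varphi_k(\xi),\tag{2}$$
where the right side is read as zero wherever $\varphi_k$ vanishes.

There are two difficulties. The function $M_S(i\xi)$ may have zeros, so we choose $k$ band-limited to avoid them. Also, Eq. (2) may define only a signed measure, so $k$ must be spread out enough to make it positive.

**Algorithm 1 (random-shift unlearning).** Given samples $\theta_1,\dots,\theta_T$ from $p_S$, draw $\Delta_1,\dots,\Delta_T$ independently from the law $\nu$ in Eq. (2). Return $\theta_i'=\theta_i+\Delta_i$.

### 4.3 Knowledge Removal Analysis

Let $\hat\theta$ minimize $U_S$, and put $u=(U_S-U_S(\hat\theta))/N$. Fix constants $\mu,\rho,L>0$.

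**Assumption 1 (separated mode).** For all real $\theta$, $u(\theta)\ge\mu\min\{|\theta-\hat\theta|^2,|\theta-\hat\theta|\}$.

**Assumption 2 (local analyticity).** The functions $\ell_z-\ell_z(\hat\theta)$, for $z\in S$, and $(\ell_0-\ell_0(\hat\theta))/N$ extend holomorphically to $\hat\theta+B_\rho$. Their moduli there are at most $L$.

**Assumption 3 (no dominant record).** For all $z\in S$ and real $\theta$, $\ell_z(\theta)-\ell_z(\hat\theta)\le L(1+u(\theta))$.

The losses need not be convex. Assumption 1 does exclude posteriors with several global modes, such as those of typical neural networks.

**Theorem 1.** *Let $\omega:[1,\infty)\to[0,\infty)$ be nondecreasing, with $\int_1^\infty\omega(t)t^{-2}dt<\infty$. There are $c,C>0$, depending only on $\mu,\rho,L,\omega$, such that the following holds.*

*If $m\ge1$ and $d+m\le cN$, there is a centered density $k$, depending only on these parameters and on $N,d,m$. For every $S$ of size $N$ satisfying Assumptions 1–3 and every $S'\subset S$ with $|S'|\le m$, Eq. (2) defines a probability density $\nu$, and:*

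*(a) $p_S*\nu=p_{S-S'}*k$.*

*(b) $\mathrm{Cov}(k)$ and $\mathrm{Cov}(\nu)$ are at most $C(d+m)N^{-2}I$. The mean of $\nu$ has norm at most $Cm/N$.*

*(c) For fixed $N,d,m$, we have $\nu(|\Delta|>t)=O(e^{-\omega(t)})$ as $t\to\infty$.*

**Proof sketch.** We first show that $\psi$ is holomorphic and $O(m)$ on a complex ball whose radius is proportional to $N$. After multiplication by a Gaussian factor, $e^\psi$ is exponentially close to the moment generating function of a positive measure. A slowly varying band-limited kernel then absorbs the error without losing positivity. Appendix A.1 gives the proof.

**Remark 2.** If the input samples are independent, the joint output law is exact for every $T$. For correlated samples, the guarantee concerns each marginal, as in Fu et al. (2022).

**Remark 3.** Convolutions commute, so a fixed sequence of requests can be processed without keeping the original samples. If Theorem 1 applies at every step, the final law is the retrained posterior convolved with the successive kernels. Their variances add.

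The variance bound and the tail condition are both optimal.

**Theorem 2.** *Let $m\ge1$ and $d+m\le N/4$. There is a Bayesian model and a family of requests with $|S'|=m$ and a common retained set, satisfying Assumptions 1–3 with $(\mu,\rho,L)=(1/4,1,3)$, on which every exact shift scheme has the following properties.*

*(a) Its output is $p_{S-S'}*k$, where $\operatorname{tr}\mathrm{Cov}(k)\ge d(d+m)/(20N^2)$.*

*(b) Every shift law $\nu$ satisfies $\varphi_\nu(\xi)=0$ for $|\xi|\ge2N$.*

*(c) If some shift law has tails $O(e^{-\omega(t)})$, with $\omega\ge0$ nondecreasing, then $\int_1^\infty\omega(t)t^{-2}dt<\infty$.*

Appendix A.2 gives the proof. Thus tails of order $e^{-t/\log^2t}$ are attainable, while tails of order $e^{-t/\log t}$ are not.

Eq. (2) involves integrals over the whole posterior. For one deletion, they need not be computed.

**Theorem 3.** *In the setting of Theorem 1, let $S'=\{z\}$, and suppose that $\hat\theta$ and $\nabla^2U_S(\hat\theta)$ are stored. There is a centered, data-independent density $\kappa$ with $\mathrm{Cov}(\kappa)\preceq CdN^{-2}I$. For each $n\ge1$, there is a sampler for a shift $\Delta$ such that*
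$$\mathrm{TV}\big(p_S*\mathrm{Law}(\Delta),\ p_{S-S'}*\kappa\big)\le C(100^{-n}+e^{-cN}).$$
*In expectation, it reads fewer than three records besides $z$ and solves fewer than $3n$ ordinary differential equations.*

Appendix B gives the sampler and the proof. The statement treats the differential equations as solved exactly, and it does not count the cost of maintaining the stored statistics. We make no running-time claim for the optimal batch shift of Theorem 1.

### 4.4 Generalization Analysis

For a test loss $\mathcal R(\theta)$, write $\mathcal R(Q)=\mathbb E_Q\mathcal R(\theta)$.

**Corollary 1.** *Under Theorem 1, if $\nabla\mathcal R$ is $L'$-Lipschitz, then*
$$|\mathcal R(p_S*\nu)-\mathcal R(p_{S-S'})|\le CL'\,d(d+m)/N^2.$$
*Moreover, every prior $P$ satisfies $\mathrm{KL}(p_S*\nu\,\|\,P*k)\le\mathrm{KL}(p_{S-S'}\|P)$.*

*Proof.* Apply Eq. (1). The first claim follows from Taylor's inequality, since $k$ is centered. The second is the data processing inequality. ∎

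**Remark 4.** For squared error, Theorem 2(a) shows that the first bound has the optimal order. The spread of a regular posterior already contributes order $d/N$ to that loss, so the relative price of exactness is $(d+m)/N$. The second bound says that the PAC-Bayes complexity term need not exceed that of retraining.

## 5 Examples

### 5.1 Logistic Regression

Take covariates of norm at most one and the prior $\mathcal N(0,(\lambda N)^{-1}I)$. Then $u\ge\lambda|\theta-\hat\theta|^2/2$ and $|\hat\theta|\le1/\lambda$. The function $\log(1+e^t)$ is holomorphic on $|\operatorname{Im}t|<\pi/2$, with derivative of modulus at most one. Assumptions 1–3 therefore hold with
$$\mu=\lambda/2,\qquad\rho=1,\qquad L=1+\lambda/2+2/\lambda,$$
for every dataset and in every dimension.

### 5.2 A Gaussian Mixture

Let a record consist of an offset $v$, with $|v|\le1$, and an observation
$$y\sim\tfrac12\mathcal N(\theta+v,I)+\tfrac12\mathcal N(\theta-v,I).$$
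Use the prior $\mathcal N(0,I)$. Retain $N-1$ records with $v=y=0$, and delete one record with $y=0$ and arbitrary $v$. Then
$$\varphi_{p_S}(\xi)=\exp\Big(-\frac{|\xi|^2}{2(N+1)}\Big)\cos\frac{\xi\cdot v}{N+1}.$$
The MCMC influence function is zero by symmetry, although the posterior determines $\pm v$. Every frequency with $|\xi|\ge\pi(N+1)/2$ is a zero for some $v$. Convolution preserves zeros, so an output that does not depend on $v$ must be band-limited.

### 5.3 Finitely Smooth Likelihoods

Analyticity cannot be replaced by bounds on finitely many derivatives. Let $d=1$ and $p_{S-S'}=\mathcal N(0,1/N)$. Fix $j\ge1$ and put $\tau=\sqrt{N\log N}$. Let the deleted record be a binary observation with likelihood $(1-\epsilon\cos\tau\theta)/2$, where $\epsilon\in\{0,\tau^{-j}\}$ is a covariate. The first $j$ derivatives of its loss stay bounded as $N\to\infty$, and
$$\varphi_{p_S}(\xi)\propto e^{-\xi^2/(2N)}\big(1-\epsilon N^{-1/2}\cosh(\tau\xi/N)\big).$$
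For $\epsilon=\tau^{-j}$, this has a zero at $\xi=O(\sqrt{N\log N})$. In an exact scheme, the shift used for $\epsilon=0$ must share that zero. By Lemma 6 below, its variance is $\Omega(1/(N\log N))$, compared with $O(1/N^2)$ in Theorem 1.

## 6 Conclusion

Random translations can remove the knowledge that a deterministic translation leaves in the shape of a posterior. For regular analytic models, the optimal price is additional variance of order $d(d+m)/N^2$. In general, the shifts must be band-limited and have heavier than exponential tails. Efficient sampling of the optimal batch shift and the treatment of adaptively chosen requests remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We begin with the band-limited kernel.

**Lemma 1.** *There are a constant $A$ and an even, strictly positive density $\varrho$ on $\mathbb R$, with finite variance and tails $O(e^{-\omega(t)})$, such that $|\varrho^{(j)}|\le A^j\varrho$ for all $j\ge1$.*

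*Proof.* Consider the entire function
$$h(x)=\frac{6(x-\sin x)}{x^3}=3\int_0^1(1-t)^2\cos(tx)\,dt.$$
We have $h(0)=1$. For real $x$, $c/(1+x^2)\le h(x)\le1$, and $h(x)\le1/e$ when $|x|\ge6$. For complex $w$, $|h(w)|\le Ce^{|\operatorname{Im}w|}/(1+|w|^2)$.

Since $1+x^2\le2(1+|x+w|^2)(1+|w|^2)$, it follows that $|h(x+w)|\le Ce^{2|w|}h(x)$. Cauchy's estimate on $|w|=j$ gives $|h^{(j)}|\le A_0^jh$ for an absolute constant $A_0$.

For $i\ge1$, let $t_i=\inf\{t\ge1:\omega(t)\ge i\}$, which may be infinite. Then $\sum_i1/t_i\le\int_1^\infty\omega(t)t^{-2}dt$. Define
$$\varrho(x)\propto h(x)^2\prod_{i\ge1}h(6x/t_i).$$
The product converges locally uniformly on $\mathbb C$ and is positive on $\mathbb R$. For real $|x|\ge1$, it is at most $e^{1-\omega(|x|)}$. The factor $h^2$ gives finite variance. Leibniz's rule gives the derivative bound with $A=A_0(2+6\sum_i1/t_i)$. ∎

For $\sigma>0$, put $b=\sigma/\sqrt d$. Let $\kappa_\sigma$ be the density of $(3A/b)(X_1,\dots,X_d)$, where the $X_l$ are independent with density $\varrho$. Then
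$$|\partial^\alpha\kappa_\sigma|\le(b/3)^{|\alpha|}\kappa_\sigma,\qquad|\nabla\log\kappa_\sigma|\le\sigma/3,\qquad\mathrm{Cov}(\kappa_\sigma)\preceq Cd\sigma^{-2}I.\tag{3}$$
The first bound gives $|\xi_l|^j|\varphi_{\kappa_\sigma}(\xi)|\le(b/3)^j$ for every $j$. Hence $\varphi_{\kappa_\sigma}$ is supported in $[-b/3,b/3]^d$, which lies in $\{|\xi|\le\sigma/3\}$.

**Lemma 2.** *For each $y\in\mathbb R^d$, there is a random vector $W_y\in\mathbb C^d$ with $|W_y|=\sigma$ and the following property. For every $F$ holomorphic near $\overline B_\sigma$, the function*
$$(F\star\kappa_\sigma)(y):=\kappa_\sigma(y)\,\mathbb EF(W_y)$$
*has Fourier transform $F(i\xi)\varphi_{\kappa_\sigma}(\xi)$.*

*Proof.* Give $W_y$ independent coordinates $be^{i\vartheta_l}$, where $\vartheta_l\in[0,2\pi)$ has density
$$\frac1{2\pi}\Big(1+2\sum_{j\ge1}(-b)^{-j}\frac{\partial_l^j\kappa_\sigma(y)}{\kappa_\sigma(y)}\cos j\vartheta\Big).$$
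This is nonnegative by Eq. (3), because $2\sum_{j\ge1}3^{-j}=1$. Since $\kappa_\sigma$ is a product density,
$$\kappa_\sigma(y)\,\mathbb EW_y^\alpha=(-\partial)^\alpha\kappa_\sigma(y).$$
This proves the claim for monomials. The Taylor series of $F$ converges absolutely on the closed polydisc of radius $b$, so the identities can be summed in $L^1$. ∎

We next study complex Laplace integrals. Let $D$ be the closed real unit ball, let $\gamma=\mathcal N(0,I/K)$, and put
$$\Lambda_\phi F=\int_DFe^\phi\,d\gamma.$$
The inequality $\Gamma(d/2+1)\ge(d/(2e))^{d/2}$ gives
$$|\partial D|\,(K/2\pi)^{d/2}\le d(eK/d)^{d/2}=e^{o(K)}\quad\text{as }K/d\to\infty,\tag{4}$$
uniformly in $d$. Let $X_t(x,v)$ solve
$$\ddot X=-X+\nabla\phi(X)/K,\qquad X_0=x,\quad\dot X_0=v.\tag{5}$$
Define $\mathcal T_\phi F(x)=\mathbb EF(X_{\pi/2}(x,v))$, where $v\sim\gamma(\cdot\,|D)$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $K\ge C_0d$, and let $\phi$ be holomorphic on $B_{10}$ with $\|\phi\|_{10}\le K/100$. Then*
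$$|\Lambda_\phi1|\ge\tfrac12e^{-2\|\phi\|_{10}}.$$
*Moreover, every bounded holomorphic $F$ on $B_8$ satisfies*
$$\Big|\frac{\Lambda_\phi F}{\Lambda_\phi1}\Big|\le2\|F\|_8,\qquad\Big|\frac{\Lambda_\phi F}{\Lambda_\phi1}-\mathcal T_\phi^nF(0)\Big|\le(3\cdot100^{-n}+e^{-K/5})\|F\|_8.$$

*Proof.* Put $\eta=1/100$ and drop the subscript $\phi$.

*Contraction.* Cauchy's estimate gives $|\nabla\phi|/K\le\eta$ on $B_9$. By Duhamel's formula,
$$|X_t-x\cos t-v\sin t|\le\eta\qquad(0\le t\le\pi/2)$$
as long as the solution stays in $B_9$. For $(x,v)\in B_8\times B_2$ it does stay there, because $\sqrt{68}+\eta<9$. The solution is holomorphic in $(x,v)$.

Let $\langle F\rangle=\mathbb EF(v)$. Since $|X_{\pi/2}-v|\le\eta$, another Cauchy estimate gives
$$\|\mathcal TF\|_8\le\|F\|_8,\qquad\|\mathcal TF-\langle F\rangle\|_8\le\eta\|F\|_8.\tag{6}$$

*Approximate invariance.* Near $D\times D$, the holomorphic function $G_t=F\circ X_t$ satisfies $\partial_tG_t=V\cdot\nabla G_t$, where $V=(v,-x+\nabla\phi(x)/K)$. Direct differentiation gives
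$$\operatorname{div}\big(Ve^{\phi(x)}\gamma(x)\gamma(v)\big)=0.$$
Thus the time derivative of $\int_{D\times D}G_te^\phi\,d\gamma\,d\gamma$ is a boundary flux.

The normal component of $V$ has modulus at most $1$ on $\partial D\times D$, and at most $1+\eta$ on $D\times\partial D$. By Eq. (4), the flux is at most $3e^{K/100-K/3}\|F\|_8$ when $C_0$ is large. Integrating over $[0,\pi/2]$ and using $\gamma(D)\ge1/2$, we obtain
$$|\Lambda F-\Lambda\mathcal TF|\le e^{-K/4}\|F\|_8.\tag{7}$$

*Iteration.* Put $F_0=F$ and $F_{j+1}=\mathcal TF_j-\langle F_j\rangle$. By Eq. (6), $\|F_j\|_8\le\eta^j\|F\|_8$. Also $\mathcal T^nF=\sum_{j<n}\langle F_j\rangle+F_n$. Hence $\mathcal T^nF$ converges uniformly to a constant $c_F$, with
$$|c_F|\le\|F\|_8,\qquad|c_F-\mathcal T^nF(0)|\le3\eta^n\|F\|_8.$$
Summing Eq. (7) over the $F_j$ gives
$$|\Lambda F-c_F\Lambda1|\le2e^{-K/4}\|F\|_8.\tag{8}$$

*Nonvanishing.* Let $Z(t)=\Lambda_{t\phi}1$, so that $Z(0)\ge1/2$. Apply Eq. (8) to $t\phi$, with $F=\phi$. It gives $|Z'|\le2\|\phi\|_{10}|Z|$ as long as $|Z|\ge2e^{-K/4}$. On that initial interval,
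$$|Z(t)|\ge\tfrac12e^{-2t\|\phi\|_{10}}\ge\tfrac12e^{-K/50}>2e^{-K/4}.$$
By continuity, the interval is all of $[0,1]$. This proves the first claim. Dividing Eq. (8) by $|\Lambda1|$ proves the other two. ∎

We apply Lemma 3 twice, first to the posterior.

**Lemma 4.** *There are $c,c_1>0$, depending only on $\mu,\rho,L$, such that the following holds under Assumptions 1–3. If $m\ge1$, $|S'|\le m$ and $d+m\le cN$, then $M_S$ and $M_{S-S'}$ are holomorphic and nonzero on $B_{c_1N}$. The branch of $\psi$ with $\psi(0)=0$ is real at real points and satisfies $|\psi|\le4m$ on this ball.*

*Proof.* Let $H=\nabla^2u(\hat\theta)$. Assumptions 1 and 2 give $2\mu I\preceq H\preceq\beta I$, where $\beta=4L/\rho^2$. Put $a=\mu/\beta\le1/2$. For a small constant $r\le\sqrt\beta$, define
$$\theta(x)=\hat\theta+rH^{-1/2}x,\qquad K=Nr^2,\qquad w=rH^{-1/2}s,$$
$$g(x)=\sum_{z\in S'}\big(\ell_z(\theta(x))-\ell_z(\hat\theta)\big).$$
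Subtract from $\ell_{z_i}+\ell_0/N$ its quadratic Taylor polynomial at $\hat\theta$. Let $\phi_i(x)$ be $-N$ times the remainder, evaluated at $\theta(x)$. With $\bar\phi=N^{-1}\sum_i\phi_i$, we have
$$Nu(\theta(x))=K\,x\cdot x/2-\bar\phi(x).$$

For small $r$, Cauchy's estimates give $\|\phi_i\|_{10}\le CrK$ and $\|g\|_{10}\le Crm$. Fix $r$, and then $c_1$, so that for $s\in B_{c_1N}$,
$$\|\phi_i\|_{10}\le aK/2000,\qquad\|g\|_{10}\le m/10,\qquad|w|\le aK/2000.\tag{9}$$
Take $c$ so small that $K/d$ is large, $m(L+1)\le aK/1000$, and $mL\le N/2$.

For $t\in[0,1]$, the function $\phi_{t,s}=\bar\phi+tg+w\cdot x$ satisfies $\|\phi_{t,s}\|_{10}\le aK/100$. Lemma 3 gives $|\Lambda_{\phi_{t,s}}1|\ge\frac12e^{-aK/50}$.

For $t\in\{0,1\}$, define the full integral
$$Z_t(s)=(K/2\pi)^{d/2}\int_{\mathbb R^d}e^{-Nu(\theta(x))+tg(x)+w\cdot x}\,dx.$$
For real $|x|>1$, Assumption 1 gives $Nu\ge aK|x|$, and Assumption 3 gives $g\le aK/1000+Nu/2$. The integrand there has modulus at most $e^{-aK|x|/3}$, so $Z_t$ is holomorphic.

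When $aK/3\ge d+1$, we have $\int_1^\infty v^{d-1}e^{-aKv/3}dv\le e^{-aK/3}$. By Eq. (4), the region $|x|>1$ contributes at most $e^{-aK/4}$ to $Z_t$. Therefore
$$Z_t(s)=(1+e_t(s))\,\Lambda_{\phi_{t,s}}1,\qquad|e_t(s)|\le e^{-aK/5}\le\tfrac12.\tag{10}$$
The two moment generating functions equal $e^{s\cdot\hat\theta}Z_t(s)/Z_t(0)$, so they do not vanish.

A holomorphic logarithm of $Z_1/Z_0$ is
$$\Psi(s)=\int_0^1\frac{\Lambda_{\phi_{t,s}}g}{\Lambda_{\phi_{t,s}}1}\,dt+\log(1+e_1(s))-\log(1+e_0(s)).$$
It is real at real points, and Lemma 3 gives $|\Psi|\le m/5+2\log2\le2m$. Finally, $\psi=\Psi-\Psi(0)$. ∎

The second application gives positivity with the optimal variance.

**Lemma 5.** *There is an absolute constant $C_2$ with the following property. Let $R\ge0$, $K=C_2(d+R)$, and*
$$k=\mathcal N(0,KI)*\kappa_{1/20}.$$
*Suppose that $\psi$ is holomorphic on $B_{11}$ and real at real points, with $\psi(0)=0$ and $|\psi|\le R$. Then $e^{\psi(i\xi)}\varphi_k(\xi)$ is the characteristic function of a probability density $\nu$, and $\nu/\kappa_{1/20}$ is bounded.*

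*Proof.* Write $\kappa=\kappa_{1/20}$.

*A positive approximation.* For $w\in D$ and $t\in[0,1]$, let
$$J_t(w)=\int_De^{t\psi(w+ix)}\gamma(dx).$$
The substitution $x\mapsto-x$ shows that $J_t(w)$ is real. Lemma 3 gives $|J_t(w)|\ge\frac12e^{-2R}$. Since $J_0(w)>0$, continuity in $t$ gives $J_1(w)\ge\frac12e^{-2R}$.

Let $\nu_+$ be the image of $J_1(w)\mathbf 1_D(w)\gamma(dw)$ under $w\mapsto Kw$. It is a finite positive measure, supported in $\{|y|\le K\}$, with mass at least $\frac14e^{-2R}$.

*The approximation error.* Define
$$E(s)=e^{\psi(s)+Ks\cdot s/2}-\int e^{s\cdot y}\nu_+(dy).$$
We claim that
$$|E(s)|\le3\cdot2^de^{R-K/5}\qquad(|s|\le1/20).\tag{11}$$
Fix such an $s$. Put $\zeta=w+ix$ and $F(\zeta)=e^{\psi(\zeta)+Ks\cdot\zeta/2}$. Then
$$E(s)=F(s)-\int_{D\times D}F(\zeta)e^{Ks\cdot\bar\zeta/2}\,\gamma(dw)\gamma(dx).$$

Chernoff's bound gives $\Pr(\chi^2_{2n}>K)\le2^ne^{-K/4}$. The integrand has modulus at most $e^{R+K/20}$. Thus the part with $|\zeta|>1$ contributes at most $2^de^{R-K/5}$.

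On $|\zeta|\le1$, expand $F=\sum_jF_j$ in homogeneous polynomials. By invariance under $\zeta\mapsto e^{i\vartheta}\zeta$, the polynomial $F_j$ pairs only with the term $(Ks\cdot\bar\zeta/2)^j/j!$ of the exponential. Under $\gamma\otimes\gamma$,
$$\mathbb E\,\zeta^\alpha\bar\zeta^{\alpha'}=\mathbf 1_{\alpha=\alpha'}\,\alpha!\,(2/K)^{|\alpha|}.$$
So the pairing over all of $\mathbb C^d$ equals $F_j(s)$. Its integrand is homogeneous of degree $2j$, so restricting to $|\zeta|\le1$ multiplies it by $\Pr(\chi^2_{2d+2j}\le K)$.

Cauchy's estimate gives $|F_j(s)|\le e^{R+K/40}20^{-j}$. The remaining error is therefore at most
$$\sum_{j\ge0}2^{d+j}e^{-K/4}e^{R+K/40}20^{-j}\le2\cdot2^de^{R-K/5}.$$
This proves Eq. (11).

*Exact correction.* Set $\nu=\nu_+*\kappa+E\star\kappa$. By Lemma 2, its Fourier transform is $e^{\psi(i\xi)}\varphi_k(\xi)$. This transform is Hermitian and equals one at zero, so $\nu$ is real and has integral one.

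By Eq. (3), translating $\kappa$ by a vector of norm at most $K$ changes it by a factor of at most $e^{K/60}$. Together with Eq. (11), this gives
$$\nu\ge\Big(\tfrac14e^{-2R-K/60}-3\cdot2^de^{R-K/5}\Big)\kappa>0$$
when $C_2$ is large. The same estimates bound $\nu/\kappa$ from above. ∎

*Proof of Theorem 1.* Put $\tau=c_1N/11$. By Lemma 4, we may apply Lemma 5 to $s\mapsto\psi(\tau s)$, with $R=4m$. Dividing the resulting random vectors by $\tau$ gives densities $k$ and $\nu$ that satisfy Eq. (2). The density $k$ does not depend on $\psi$. Multiplying Eq. (2) by $M_S(i\xi)$ proves (a).

By Eq. (3), $\mathrm{Cov}(k)\preceq C(d+m)N^{-2}I$. The density $\nu$ has finite variance, being bounded by a multiple of the rescaled $\kappa$. Differentiating Eq. (2) shows that its mean is $\nabla\psi(0)$ and its covariance is $\mathrm{Cov}(k)+\nabla^2\psi(0)$. Cauchy's estimates for $\psi$ now give (b).

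Finally, $\nu$ is at most a constant times the density of $(60A\sqrt d/\tau)(X_1,\dots,X_d)$. If $c$ is small, then $60Ad/\tau\le1$, so this vector has norm at most $\max_l|X_l|$. Lemma 1 gives (c). ∎

### A.2 Proof of Theorem 2

We use an uncertainty inequality of a classical type; see Ehm et al. (2004) for sharp results on band-limited laws.

**Lemma 6.** *If the characteristic function of $X\in\mathbb R^d$ vanishes on the sphere $|\xi|=r$, then $\operatorname{tr}\mathrm{Cov}(X)\ge d^2/(4r^2)$.*

*Proof.* We may assume that $X$ has finite variance and is centered. Let $\Omega_d(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t)$ be the normalized Bessel function, and let $j_d$ be its first positive zero. Averaging over the sphere gives $\mathbb E\Omega_d(r|X|)=0$. We use the standard relations
$$\Omega_d'=-\frac td\Omega_{d+2},\qquad\Omega_d''+\frac{d-1}t\Omega_d'+\Omega_d=0,\qquad j_d<j_{d+2}<j_{d+4}.$$

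They show that $v\mapsto\Omega_d(\sqrt v)$ is convex and decreasing on $[0,j_{d+2}^2]$. At the right endpoint it has zero slope and a negative value. That value is its global minimum, since $\Omega_d^2+(\Omega_d')^2$ is nonincreasing.

Thus $v\mapsto\Omega_d(\min\{\sqrt v,j_{d+2}\})$ is a convex minorant on $[0,\infty)$. Jensen's inequality gives $r^2\mathbb E|X|^2\ge j_d^2$.

Finally, $f(x)=\Omega_d(j_d|x|)$ is a Dirichlet eigenfunction of $-\Delta$ on $D$, with eigenvalue $j_d^2$. Hence
$$d\int_Df^2=-2\int_Df\,x\cdot\nabla f\le2j_d\int_Df^2,$$
so $j_d\ge d/2$. ∎

*Proof of Theorem 2.* Use the prior $\mathcal N(0,I)$ and two types of record. A position record has $y\sim\mathcal N(\theta,I)$. A detection record has a covariate $q\in[0,1/2]$ and $y\sim\mathrm{Bernoulli}(qe^{-|\theta|^2/2})$.

Retain $N-m$ position records with $y=0$. Then $p_{S-S'}=\mathcal N(0,I/\lambda)$, where $\lambda=N-m+1$. Delete $m$ detection records with $y=0$ and arbitrary covariates $q_1,\dots,q_m$.

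*The assumptions.* As a function of $|\theta|^2/2$, each detection loss has derivative in $[-1,0]$. Therefore $\hat\theta=0$ and
$$u\ge(\lambda-m)|\theta|^2/(2N)\ge|\theta|^2/4.$$
On $B_1$, we have $|qe^{-\theta\cdot\theta/2}|\le\sqrt e/2$. Each centered detection loss thus has modulus at most $-\log(1-\sqrt e/2)+\log2<3$. On $\mathbb R^d$, centered detection losses are nonpositive, and centered position losses are at most $2u$. Assumptions 1–3 follow.

Let $Q$ be the common output of an exact scheme. Let $k$ be the shift law used when every $q_i$ is zero. For that request $p_S=p_{S-S'}$, so $Q=p_{S-S'}*k$.

*Part (b).* Take $q_1=q>0$ and all other $q_i=0$. Then
$$\varphi_{p_S}(\xi)\propto\lambda^{-d/2}e^{-|\xi|^2/(2\lambda)}-q(\lambda+1)^{-d/2}e^{-|\xi|^2/(2\lambda+2)}.$$
This vanishes when
$$|\xi|^2=\lambda(\lambda+1)\big(2\log(1/q)+d\log(1+1/\lambda)\big).$$
At $q=1/2$ the right side is below $4N^2$, and it tends to infinity as $q\downarrow0$. Hence $\varphi_Q=0$ on $\{|\xi|\ge2N\}$.

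For every request in the family, $\varphi_{p_S}$ is real analytic and therefore nonzero on a dense set. The identity $\varphi_Q=\varphi_{p_S}\varphi_\nu$ and continuity prove (b).

*Part (a).* Lemma 6 and (b) give $\operatorname{tr}\mathrm{Cov}(k)\ge d^2/(16N^2)$.

Now take every $q_i=1/2$. Then $p_S$ is centered, and $\nabla U_S=(\lambda-mG)\theta$, where
$$G=\frac{e^{-|\theta|^2/2}}{2-e^{-|\theta|^2/2}},\qquad\frac12-\frac{|\theta|^2}4\le G,\qquad0\le G\le1.$$
Integration by parts under $p_S$ gives
$$d=\mathbb E\big[(\lambda-mG)|\theta|^2\big],\qquad(d+2)\,\mathbb E|\theta|^2=\mathbb E\big[(\lambda-mG)|\theta|^4\big].$$
Since $\lambda-m\ge d+2$, the second identity gives $\mathbb E|\theta|^4\le\mathbb E|\theta|^2$. The first gives $\mathbb E|\theta|^2\ge d/\lambda$, and then
$$\lambda\mathbb E|\theta|^2-d=m\,\mathbb E\big[G|\theta|^2\big]\ge\frac m4\mathbb E|\theta|^2\ge\frac{md}{4\lambda}.$$
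Convolution cannot decrease variance, so $d/\lambda+\operatorname{tr}\mathrm{Cov}(k)\ge\mathbb E|\theta|^2$. It follows that $\operatorname{tr}\mathrm{Cov}(k)\ge md/(4N^2)$. Averaging the two lower bounds with weights $4/5$ and $1/5$ proves (a).

*Part (c).* By (b), the first coordinate of the shift has a band-limited density $f\in L^2(\mathbb R)$. Paley and Wiener (1934, Theorem XII) show that a nonzero $L^2$ function whose Fourier transform vanishes on a half-line satisfies $\int\big|\log|f(x)|\big|(1+x^2)^{-1}dx<\infty$. Jensen's inequality gives
$$-\log\nu(|\Delta|>t)\le-\log\int_t^{t+1}f\le\int_t^{t+1}|\log f|.$$
The right side is integrable against $t^{-2}dt$ on $[1,\infty)$, which proves (c). ∎

## Appendix B: Efficient Sampling of the Shift

We use the notation of Lemma 4 with $m=1$, and take $\kappa=\kappa_\sigma$ with $\sigma=c_1N/2$. The sampler accepts or rejects proposals from $\kappa$. Its acceptance probability uses a randomized Taylor series, a standard debiasing device (see Rhee and Glynn, 2015).

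**One trial.**

1. Draw $y\sim\kappa$, and then $s=W_y$ as in Lemma 2. Put $w=rH^{-1/2}s$. Draw independent velocities $v_1,\dots,v_n\sim\gamma(\cdot\,|D)$.

2. Define a function $f(t)$, for $t\in\mathbb C^N$ with $\|t\|_1<7$, as follows. Set $\phi=w\cdot x+\sum_it_i\phi_i$. Starting from zero, run Eq. (5) for $n$ successive intervals of length $\pi/2$, with initial velocities $v_1,\dots,v_n$. If $X$ is the final position, let $f(t)=e^{g(X)}-1$.

3. Draw $J$ with $\Pr(J=j)=2^{-j-1}$ for $j\ge0$. Draw independent uniform indices $i_1,\dots,i_J\in\{1,\dots,N\}$ and uniform points $\zeta_1,\dots,\zeta_J$ on the unit circle. With $\mathbf e_i$ the coordinate vectors, compute
$$Y=2^{J+1}\frac{(J/6)^J}{J!}\,\bar\zeta_1\cdots\bar\zeta_J\;f\Big(\frac6J\sum_{l=1}^J\zeta_l\mathbf e_{i_l}\Big).$$
If $J=0$, set $Y=2f(0)$.

4. Accept $\Delta=y$ with probability $(1+\operatorname{Re}Y)/2$. Otherwise start a new trial.

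*Proof of Theorem 3.* The covariance bound on $\kappa$ is Eq. (3).

*Cost.* By Eq. (9), every $\phi$ in step 2 satisfies $\|\phi\|_{10}\le K/100$. Hence $f$ is well defined and holomorphic, with $|f|\le e^{1/10}-1<1/9$. Since $j^j/j!\le e^j$ and $2e<6$, we have $|Y|\le2/9$.

Each trial therefore accepts with probability between $7/18$ and $11/18$. It evaluates $f$ once, which requires $n$ trajectories and at most $J$ records besides $z$. Since $\mathbb EJ=1$, Wald's identity bounds the expected totals by $18n/7$ trajectories and $18/7$ records.

*Accuracy.* Condition on $s$ and the velocities. Given $J=j$ and the indices, Cauchy's formula shows that the average of $Y$ over the $\zeta_l$ is
$$2^{j+1}\,\partial_{i_1}\cdots\partial_{i_j}f(0)/j!.$$
Averaging over the indices and $J$ gives the Taylor series of $f$ evaluated at $(1/N,\dots,1/N)$. Averaging over the velocities then gives
$$\mathbb E[1+Y\mid s]=\mathcal T^n_{\phi_{0,s}}(e^g)(0).$$
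By Lemma 3 and Eq. (10), this differs from $Z_1(s)/Z_0(s)$ by at most $\epsilon_n=C(100^{-n}+e^{-aK/5})$.

Let $\tilde\nu=(Z_1/Z_0)\star\kappa$. By Lemma 2, it is real, it has integral $Z_1(0)/Z_0(0)$, and
$$p_S*\tilde\nu=\frac{Z_1(0)}{Z_0(0)}\;p_{S-S'}*\kappa.$$
The subprobability density accepted in one trial differs from $\tilde\nu/2$ by at most $\epsilon_n\kappa/2$ pointwise, and it has mass at least $7/18$. After both are normalized, their $L^1$ distance is $O(\epsilon_n)$. Convolution with $p_S$ does not increase this distance. Since $K=Nr^2$, the stated bound follows. ∎
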